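# What subsamples can and cannot reveal about pairwise maximum entropy models: the possible entropy curves

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise maximum entropy model is usually judged by fitting it to random subsamples of a population and following its misfit, $\Delta_N$, as the subsample size $N$ grows. Roudi, Nirenberg and Latham argued that this curve is uninformative below a crossover size, and that it acquires predictive value above the crossover. Here we determine how far the second statement can be taken without assumptions on the population. We characterize all pairs of continuous functions that arise as limits of the true and pairwise entropies, measured in units of the total independent entropy and plotted against the fraction of neurons sampled. Apart from the obvious ordering there are two constraints: the true entropy is concave and nondecreasing, and the pairwise entropy per neuron is nonincreasing. It follows that, far above the crossover, $\Delta_N$ can approximate any continuous curve with values in $[0,1]$. We also obtain the best possible bound on the misfit of the whole population in terms of the subsample curves. The populations we construct are artificial, and their firing probabilities tend to zero as the required accuracy increases. At a fixed firing probability, we show that $\Delta_N$ can still approximate any continuous curve when $N$ is plotted on a logarithmic axis.

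## 1 Introduction

Models built from firing rates and pairwise correlations describe small groups of retinal neurons remarkably well [1, 2]. Whether they describe a whole population is much harder to check, because the true entropy of a large population cannot be measured directly. The usual substitute is to compute entropies for subsamples of increasing size and look at the trend.

Roudi, Nirenberg and Latham [3] identified a problem with this procedure. If neurons fire with mean probability $\delta$ per time bin, there is a crossover at $N_c=1/\delta$. Their perturbative calculation gives a misfit that is small and linear in $N$ for $N\ll N_c$, whatever happens at larger sizes. For $N\gg N_c$ they sketched several possible behaviors, and suggested that a misfit that has leveled off gives grounds for extrapolating. Later studies examined particular data sets and models [4–8]. To our knowledge, it has not been determined which behaviors are possible.

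We answer that question, in the limit of large populations and with no restriction on the firing probabilities. Every population obeys a few elementary inequalities, and our main result is that the limiting curves obey no others. The misfit can therefore sit near zero far beyond the crossover, climb to nearly one, and return to zero, as often as we like and at sample fractions of our choosing. The entropy of the pairwise model can even fall as neurons are added. One bound on the misfit of the full population does survive, and we show that it cannot be improved.

## 2 Results

### 2.1 Three entropy curves

A *population* is a probability distribution of binary variables $r_1,\dots,r_M$, where $r_i=1$ means that neuron $i$ fires. We write $\delta$ for the mean of the firing probabilities $\langle r_i\rangle$, and $N_c=1/\delta$. Logarithms are natural.

Three entropies are associated with a subset $\Omega$ of the neurons:

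- $S_{true}(\Omega)$ is the joint entropy of the neurons in $\Omega$.
- $S_{ind}(\Omega)$ is the sum of their individual entropies.
- $S_{pair}(\Omega)$ is the largest entropy of a distribution on $\{0,1\}^\Omega$ with the true values of $\langle r_i\rangle$ and $\langle r_ir_j\rangle$ for $i,j\in\Omega$.

The pairwise model is thus refitted to each subset. We write $S_{true}(N)$, $S_{ind}(N)$ and $S_{pair}(N)$ for the averages over all subsets of size $N$. Following [3, 4], the misfit is

$$
\Delta_N=\frac{S_{pair}(N)-S_{true}(N)}{S_{ind}(N)-S_{true}(N)} . \tag{1}
$$

The denominator is the multi-information, and $\Delta_N$ is the fraction of it that the pairwise model misses. We use $\Delta_N$ only when the denominator is positive.

### 2.2 Constraints that every population obeys

The independent entropy $S_{ind}(N)$ is proportional to $N$. In addition,

$$
0\le S_{true}(N)\le S_{pair}(N)\le S_{ind}(N), \tag{2a}
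$$

$$
S_{true}(N)\ \text{ is concave and nondecreasing}, \tag{2b}
$$

$$
S_{pair}(N)/N\ \text{ is nonincreasing}. \tag{2c}
$$

Equation (2a) is immediate, Eq. (2b) goes back to Han [9], and Eq. (2c) follows by applying Eq. (2b) to the fitted model (Methods, Sec. 5.1).

To compare populations of different sizes, we divide the entropies by $S_{ind}(M)$ and plot them against $x=N/M$. The independent entropy then becomes the diagonal. We call a pair of continuous functions $(s,\sigma)$ on $[0,1]$ *admissible* if it satisfies the rescaled constraints:

- $0\le s(x)\le\sigma(x)\le x$;
- $s$ is concave and nondecreasing;
- $\sigma(x)/x$ is nonincreasing on $(0,1]$.

### 2.3 There are no other constraints

**Theorem 1.** *A pair of continuous functions $(s,\sigma)$ on $[0,1]$ is admissible if and only if, for every $\varepsilon>0$, there is a population of $M\ge1/\varepsilon$ neurons such that*

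$$
\left|\frac{S_{true}(N)}{S_{ind}(M)}-s\Big(\frac NM\Big)\right|\le\varepsilon,
\qquad
\left|\frac{S_{pair}(N)}{S_{ind}(M)}-\sigma\Big(\frac NM\Big)\right|\le\varepsilon \tag{3}
$$

*for all $0\le N\le M$. For an admissible pair, the population can be chosen so that every firing probability is at most $\varepsilon$ and $N_c\le\varepsilon M$.*

The pairwise entropy is therefore much less constrained than a true entropy. It need not be concave, and it need not increase. For example, take $s=0$, and let $\sigma$ follow the diagonal up to $x=0.5$, fall linearly to zero at $x=0.51$, and stay there. This pair is admissible. In the corresponding populations, pairwise models capture almost none of the multi-information in a random 50% of the neurons, and almost all of it in a random 51%.

### 2.4 Above the crossover, the misfit can follow any curve

The expansion in [3] assumes that the normalized correlation coefficients stay bounded as $\delta\to0$. One might hope that this assumption, perhaps together with equal firing rates, would restrict the shape of $\Delta_N$ above the crossover. It does not.

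**Theorem 2.** *Let $f:[0,1]\to[0,1]$ be continuous and let $0<\varepsilon<1$. There is a constant $c=c(f,\varepsilon)$ such that, for a sequence of values of $\delta$ tending to zero, there are populations with the following properties.*

1. *Every neuron fires with probability $\delta$, and $\langle r_{i_1}\cdots r_{i_k}\rangle\le c\,\delta^k$ for every $k$ and all distinct $i_1,\dots,i_k$.*
2. *The population is far above the crossover: $\varepsilon M\ge N_c/\varepsilon$.*
3. *For all $N$ with $\varepsilon M\le N\le M$, we have $|\Delta_N-f(N/M)|\le\varepsilon$.*

This is not an effect of averaging. At each size, the estimate in item 3 also holds for the misfit of all but a fraction $\varepsilon$ of the individual subsamples. Nor does it require infinite couplings. In both theorems every firing pattern can be given positive probability, so that all the fitted models have finite parameters (Sec. 5.4).

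### 2.5 The best possible extrapolation

Suppose the three entropy curves are known up to size $N$. The next result says what can be concluded about the misfit of the whole population.

**Corollary.** *For every population with positive multi-information, and every $1\le N\le M$,*

$$
0\le\Delta_M\le\frac{(M/N)\,S_{pair}(N)-S_{true}(N)}{(M/N)\,S_{ind}(N)-S_{true}(N)}\le\frac{S_{pair}(N)}{S_{ind}(N)} . \tag{4}
$$

*Conversely, let $(s,\sigma)$ be admissible, let $0<x<1$, and let*

$$
0\le D\le\frac{\sigma(x)/x-s(x)}{1-s(x)} .
$$

*For every $\varepsilon>0$ there is a population that satisfies Eq. (3) for all $N\le xM$, has $N_c\le\varepsilon M$, and has $|\Delta_M-D|\le\varepsilon$.*

Thus only the last measured values of the curves matter for bounding $\Delta_M$. Their slopes, their curvature and the presence of a plateau add nothing.

When $M\gg N$, the optimal upper bound is essentially $S_{pair}(N)/S_{ind}(N)$. To certify a good fit to a much larger population, pairwise correlations must therefore remove most of the *independent entropy* of the subsample. It is not enough that they explain most of its multi-information. In the other direction, a poor fit on subsamples up to any fixed fraction $x<1$ never rules out an arbitrarily good fit to the whole.

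### 2.6 How the populations are built

We divide the neurons into $n$ groups, with at most one spike per group in each bin. The identity of the spiking neuron encodes a symbol from a large alphabet. Sampling a fraction $x$ of the neurons amounts to revealing each symbol with probability close to $x$. Three further ideas control the entropies.

First, the symbols are integer matrices that satisfy linear relations. The entropy of a set of symbols is then, to leading order, proportional to the dimension of a subspace. Polynomial codes let us prescribe these dimensions, and hence $s$.

Second, the inner products between rows of these matrices take only a bounded number of values, which costs negligible entropy. Each inner product involves at most two symbols, yet together they determine all the linear relations. Restrictions on pairs can therefore force relations among many symbols.

Third, we must control how much is forced. For each number $w$ of revealed symbols we build an alternative distribution. It has the same pair marginals as the true one, and entropy corresponding to $\sigma(w/n)$. We then attach a short tag to each symbol. The tags allow these alternatives but exclude every distribution of substantially larger entropy. An alternative that is allowed on $w$ symbols must also be allowed on their subsets, and this is where we use the monotonicity of $\sigma(x)/x$.

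## 3 Is this freedom an artifact of very small firing probabilities?

Large alphabets require small $\delta$, so Theorems 1 and 2 say nothing about a firing probability fixed in advance. For fixed $\delta$ we prove a weaker statement, in which the changes in $\Delta_N$ are spread over a logarithmic axis.

**Theorem 3.** *Fix $0<\delta<1$, a continuous $f:[0,1]\to[0,1]$, and $0<\varepsilon<1$. There are arbitrarily large populations, with every neuron firing with probability $\delta$, such that*

$$
\left|\Delta_N-f\Big(\frac{\ln N}{\ln M}\Big)\right|\le\varepsilon
\qquad\text{for all } M^\varepsilon\le N\le M .
$$

Since $N_c$ is now fixed, the whole of this range lies above the crossover when $M$ is large. At any firing probability, then, a plateau can extend over arbitrarily many decades and be followed by another at any height.

## 4 Discussion

Passing the crossover removes one reason for distrusting a good pairwise fit. Our results show that it cannot, on its own, supply a guarantee. Any conclusion about the whole population that goes beyond Eq. (4) must rest on information other than the limiting entropy curves.

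### 4.1 Relation to earlier work

The true entropy curve, considered alone, is well understood. Its concavity is due to Han [9]. Buzzi and Zambotti [10] studied its limiting profiles and constructed systems whose profile is linear up to a threshold and flat afterwards. Chen and Yeung [11] studied entropy functions under symmetry, where in the fully symmetric case the Shannon inequalities suffice. Our use of polynomial codes to realize $s$ is standard.

The difference $S_{ind}-S_{pair}$ is the second order connected information of Schneidman et al. [12]. Albanna et al. [13] showed that distributions with the same pairwise statistics can have very different entropies, and Macke et al. [7] analyzed the large-population behavior of a common input model. A delayed rise in the misfit is also easy to produce from $k$-wise independent variables [14]. The new content of Theorem 1 is the simultaneous control of both entropies at all sample fractions, over the entire range allowed by Eq. (2).

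Two of our tools come from other fields. Forcing linear relations by fixing inner products is the idea behind Behrend's construction [15] and the graphs of Ruzsa and Szemerédi [16]. Gowers and Janzer [17] extended it to larger cliques. Our tags are Tseitin's parity contradictions [18]. Using pairwise consistency to enforce a global property, while hiding the reason it holds from every pair, is an idea from zero-knowledge proofs [19].

### 4.2 Outlook

Our populations are enormous and finely tuned, and the constant $c$ in Theorem 2 can be very large. They are not proposed as models of neural circuits. They show that a justification of extrapolation needs a quantitative hypothesis, such as a specific bound on the strength or range of interactions. We have also left open which pairs of curves are possible on a linear axis when $\delta$ is fixed.

## 5 Methods

### 5.1 The constraints

The increment $S_{true}(N+1)-S_{true}(N)$ is the average entropy of one neuron conditioned on $N$ others. It is nonnegative, and it is nonincreasing in $N$ because conditioning reduces entropy. This proves Eq. (2b). Since $S_{true}(0)=0$, it also shows that $S_{true}(N)/N$ is nonincreasing.

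Apply this last fact to the maximum entropy model of a set $\Omega$ of size $N$. Its marginals on subsets of size $N-1$ have average entropy at least $\frac{N-1}{N}S_{pair}(\Omega)$. Each marginal has the correct first and second moments, so its entropy is at most the pairwise entropy of that subset. Averaging over $\Omega$ gives Eq. (2c).

These inequalities pass to continuous limits, which proves the "if" direction of Theorem 1.

### 5.2 Symbols with prescribed entropy curves

Let $Z=(Z_1,\dots,Z_n)$ be a random vector whose coordinates lie in finite alphabets, each containing a special value called *blank*. Let $H(Z)$ be its entropy and let $H_{ind}(Z)=\sum_aH(Z_a)$. Let $H_{pair}(Z)$ be the largest entropy of a vector with the same two-coordinate marginals as $Z$. Finally, let $Z^x$ be obtained by keeping each coordinate independently with probability $x$ and making the others blank.

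**Proposition.** *Let $(s,\sigma)$ be admissible and let $\eta>0$. For every sufficiently large $n$, there are arbitrarily large numbers $\Theta$ and corresponding vectors $Z$ such that, for all $x\in[0,1]$,*

$$
|H_{ind}(Z^x)-x\Theta|\le\eta\Theta,\qquad
|H(Z^x)-s(x)\Theta|\le\eta\Theta,\qquad
|H_{pair}(Z^x)-\sigma(x)\Theta|\le\eta\Theta . \tag{5}
$$

*The probabilities of $Z$ are rational, its alphabets have at most $e^\Theta$ elements, and with probability at least $1-1/n$ it has no blank coordinate.*

The proof uses integer parameters $n\ge3$, $T$, $L$ and $d$, chosen in that order.

#### 5.2.1 Subspaces

Define $s_0=s$ and

$$
s_j(x)=x\,\frac{\sigma(j/n)}{j/n},\qquad j=1,\dots,n .
$$

The index $0$ will describe the true distribution, and the other indices the alternatives. Each $s_j$ is concave, vanishes at $0$, and has slopes in $[0,1]$. Admissibility gives

$$
s_j(j/n)=\sigma(j/n),\qquad
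s_j(w/n)\le\sigma(w/n)\quad\text{if } j=0\text{ or }w\le j . \tag{6}
$$

Fix $j$. The integers

$$
b_u=\left\lfloor n^2\left[s_j\Big(\frac un\Big)-s_j\Big(\frac{u-1}n\Big)\right]\right\rfloor
$$

satisfy $n\ge b_1\ge\dots\ge b_n\ge0$. For $\ell=1,\dots,n$, let $k_\ell$ be the number of $u$ with $b_u\ge\ell$. Then $\sum_\ell\min(w,k_\ell)=\sum_{u\le w}b_u$.

Let $V_j\subset(\mathbb R^n)^n$ consist of the vectors $v=(v_1,\dots,v_n)$ with blocks

$$
v_a=(F_1(a),\dots,F_n(a)),
$$

where $F_\ell$ is a real polynomial of degree less than $\max(k_\ell,2)$. By polynomial interpolation, the projection of $V_j$ onto any $w$ blocks has dimension

$$
D_j(w)=\sum_\ell\min\big(w,\max(k_\ell,2)\big).
$$

Hence

$$
|D_j(w)-n^2s_j(w/n)|\le2n,\qquad D_j(1)=n . \tag{7}
$$

#### 5.2.2 Random generators that look alike on pairs

Choose a basis $\mathcal B_j$ of $V_j$ consisting of integer vectors with entries divisible by $n!$. Note that $|\mathcal B_j|\le n^2$. For $v\in\bigcup_j\mathcal B_j$ and $a<b$, let $u(v,a,b)$ be the vector whose $c$-th block is

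$$
v_a+\frac{c-a}{b-a}\,(v_b-v_a),\qquad c=1,\dots,n .
$$

This is an integer vector that agrees with $v$ on blocks $a$ and $b$. It lies in every $V_j$, because its blocks depend affinely on $c$.

Let the numbers $t(v,a,b)$ be independent and uniform on $\{1,\dots,T\}$. Define a random matrix $C^j$ whose columns are

- the vectors of $\mathcal B_j$, once each;
- every vector $u(v,a,b)$, repeated $t(v,a,b)$ times;
- enough zero vectors to make the total a fixed number $K$, the same for all $j$ and $t$.

The column space of $C^j$ is always $V_j$.

Now fix $a<b$, restrict the columns to blocks $a$ and $b$, and disregard their order. The effect of including $v\in\mathcal B_j$ is then the same as that of increasing $t(v,a,b)$ by one. Such a shift changes the distribution of $t$ by $1/T$ in total variation. So the distribution of the multiset of restricted columns is within $n^2/T$ of a distribution that does not depend on $j$.

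#### 5.2.3 Turning dimension into entropy

Let $d$ be a multiple of $(2L+1)^K$. Let $\Xi$ be uniformly distributed over the $K\times d$ matrices in which every vector of $\{-L,\dots,L\}^K$ occurs equally often as a column. Its rows are exchangeable, and

$$
\Xi\,\Xi^{\mathsf T}=\kappa I,\qquad \kappa=dL(L+1)/3 . \tag{8}
$$

Put $\Lambda=d\ln(2L+1)$ and $\Theta=n^2\Lambda$. By Stirling's formula, $H(\Xi)/\Lambda\to K$ as $d\to\infty$ with $L$ fixed. From now on, $o(\Lambda)$ refers to the limit $L\to\infty$ with $n$ and $T$ fixed, and with $d$ growing fast enough that $H(\Xi)=K\Lambda-o(\Lambda)$.

Take $\Xi$ independent of $C^j$, and set $Y^j=C^j\Xi$. Its $a$-th block, $Y^j_a$, is an integer $n\times d$ matrix. The entries are bounded by $c_0L$, where $c_0$ does not depend on $L$ or $d$.

A point of an $r$-dimensional subspace is determined by a suitable set of $r$ coordinates. So the number of integer matrices with $d$ columns, all lying in a given $r$-dimensional subspace and with entries bounded by $c_0L$, is at most

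$$
(2c_0L+1)^{rd}=e^{r\Lambda+o(\Lambda)} . \tag{9}
$$

For any set $A$ of blocks, we claim that

$$
H(Y^j_A)=D_j(|A|)\,\Lambda+o(\Lambda). \tag{10}
$$

The upper bound is Eq. (9). For the lower bound, condition on $C^j$, and choose $r=D_j(|A|)$ columns whose restrictions to $A$ are linearly independent. Then $Y_A^j$, together with the $K-r$ rows of $\Xi$ corresponding to the other columns, determines $\Xi$. Those rows have entropy at most $(K-r)\Lambda$, and the claim follows.

Because the rows of $\Xi$ are exchangeable, the distribution of $(Y^j_a,Y^j_b)$ given $C^j$ depends only on the multiset of restricted columns. Let $\nu^j_{ab}$ be the unconditional distribution of this pair. By Sec. 5.2.2, $\nu^i_{ab}$ and $\nu^j_{ab}$ are within $2n^2/T$ in total variation, for all $i$, $j$, $L$ and $d$.

#### 5.2.4 Making the pair marginals exactly equal

Let $\nu^j_a$ be the distribution of $Y^j_a$. With maxima taken pointwise, define the nonnegative measures

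$$
\alpha^j_{ab}=\max_i\nu^i_{ab}-\nu^j_{ab},\qquad
\beta^j_a=\nu^j_a+\sum_{b\ne a}(\alpha^j_{ab})_a,\qquad
\alpha^j_a=\max_i\beta^i_a-\beta^j_a ,
$$

where $(\cdot)_a$ denotes the marginal on coordinate $a$. The total mass of each measure is independent of $j$. For fixed $n$, the masses of $\alpha^j_{ab}$ and $\alpha^j_a$ are $O(1/T)$, uniformly in $L$ and $d$.

Regard $\alpha^j_{ab}$ as a measure on vectors that are blank outside $\{a,b\}$, and $\alpha^j_a$ as a measure on vectors that are blank outside $\{a\}$. Add all of them to the distribution of $Y^j$, normalize, and call the resulting vector $\tilde Y^j$. We now fix $T$ so large that the added mass is at most $1/n$.

Before normalization, the measure of nonblank values of the pair $(a,b)$ is $\max_i\nu^i_{ab}$, and the measure of nonblank values of coordinate $a$ is $\max_i\beta^i_a$. Neither depends on $j$, and nor does the total mass. Probabilities involving blanks follow from these by subtraction. Therefore **all the vectors $\tilde Y^j$ have exactly the same two-coordinate marginals**.

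#### 5.2.5 Tags that limit the rank

For two nonblank blocks $y_a,y_b$, define their *label* $e_{ab}$ to be the Gram matrix of their $2n$ rows, divided by $\kappa$. By Eq. (8), every label that occurs is a principal submatrix of a possible value of some $C^j(C^j)^{\mathsf T}$. The labels thus belong to a finite set $E$ that does not depend on $L$ or $d$.

A *labeling* of $B\subset\{1,\dots,n\}$ assigns an element of $E$ to each pair in $B$. For $|B|\ge3$, call a labeling *good* if its labels are the corresponding principal submatrices of a single symmetric $n|B|\times n|B|$ matrix of rank at most

$$
n^2\sigma(|B|/n)+2n . \tag{11}
$$

Call it *forbidden* if it differs from every good labeling of $B$ on at least two pairs.

**Lemma.** *There are a finite set of tags, distributions $\tau_a$ on tags, and distributions $\tau_{ab}^{e}$ on pairs of tags for $e\in E$, none depending on $L$ or $d$, with the following properties.*

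*(i) Suppose a labeling $(e_{ab})$ of $A$ is good on every subset of $A$ of size at least three. Then there are random tags $(W_a)_{a\in A}$, with rational probabilities, such that $W_a\sim\tau_a$ and $(W_a,W_b)\sim\tau_{ab}^{e_{ab}}$.*

*(ii) Suppose $|A|\ge3$, and tags $(w_a)_{a\in A}$ satisfy $\tau_{ab}^{e_{ab}}(w_a,w_b)>0$ for every pair in $A$. Then the labeling $(e_{ab})$ of $A$ is not forbidden.*

*Proof.* A tag has one component for each set $B$ with $|B|\ge3$ and each forbidden labeling $e^*$ of $B$. Different components are independent, so we describe just one. Sums of bits are modulo 2.

For $a\notin B$ the component is empty. For $a\in B$ it is a vector of bits $g_a=(g_{ab})_{b\in B\setminus\{a\}}$, subject to

$$
\sum_b g_{ab}=\begin{cases}1,&a=\min B,\\ 0,&\text{otherwise.}\end{cases} \tag{12}
$$

Under $\tau_a$ this vector is uniform subject to Eq. (12). Under $\tau^e_{ab}$ the two components are independent, except that if $a,b\in B$ and $e=e^*_{ab}$, we condition on $g_{ab}=g_{ba}$. Since $|B|\ge3$, each individual bit is uniform, so this conditioning preserves the marginals $\tau_a$ and $\tau_b$.

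For (ii), suppose the labeling of $A$ is forbidden, and look at its own component. There $g_{ab}=g_{ba}$ for all pairs, so the sum of all the bits is $0$. Summing Eq. (12) over $a$ gives $1$, a contradiction.

For (i), take any bits $z_{ab}$, indexed by the unordered pairs of $B$, with $\sum z_{ab}=1$. Consider the linear system consisting of Eq. (12) and

$$
g_{ab}+g_{ba}=z_{ab}\qquad\text{for all pairs in }B . \tag{13}
$$

Fix $a,b\in B$. Any $g_a,g_b$ that satisfy their two equations (12) and their one equation (13) extend to a full solution. To see this, note that Eq. (13) determines $g_{ca}$ and $g_{cb}$ for $c\in B'=B\setminus\{a,b\}$, and leaves one free bit for each pair in $B'$. The remaining equations prescribe the sum of these bits at each vertex of the complete graph on $B'$. On a connected graph, such a system is solvable exactly when the prescribed sums add to zero. They do, because $\sum z_{ab}=1$.

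It follows that, under a uniformly random solution, $(g_a,g_b)$ is uniform subject to its three equations. In particular $g_a$ has the distribution prescribed by $\tau_a$. It therefore suffices to choose a random $z$ with sum $1$ such that, for pairs in $A\cap B$,

- $z_{ab}=0$ when $e_{ab}=e^*_{ab}$;
- $z_{ab}$ is a uniform bit when $e_{ab}\ne e^*_{ab}$.

If $B\subset A$, the labeling is good on $B$ while $e^*$ is forbidden, so there are at least two pairs of the second kind. Choose their bits uniformly subject to having sum $1$. Each bit is then uniform.

If $B\not\subset A$, choose the bits of the second kind independently. Fix the sum using one pair that contains an element of $B\setminus A$, and set all other bits to zero.

In both cases, draw a uniform solution of the system and keep the vectors $g_a$ with $a\in A$. ∎

#### 5.2.6 Proof of the Proposition

By Eq. (8), the Gram matrix of the rows of $Y^j_B$ has rank $D_j(|B|)$. By Eqs. (6) and (7), the labeling of $B$ is therefore good whenever $j=0$ or $|B|\le j$. The outcomes added in Sec. 5.2.4 have at most two nonblank coordinates, so they satisfy the hypothesis of part (i) of the Lemma trivially.

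Define $Z$ by drawing $\tilde Y^0$ and attaching tags to its nonblank coordinates, using part (i). The statements about rationality and blanks hold by construction. The alphabets have size at most $e^{n\Lambda+o(\Lambda)}\le e^\Theta$.

Let $A$ be the random set of coordinates kept in $Z^x$. The tags and the set $A$ contribute only $o(\Lambda)$ to any entropy. Equations (7) and (10), together with the bound $1/n$ on the added mass, give

$$
\frac{H_{ind}(Z^x)}\Theta=x+O(1/n)+o(1),\qquad
\frac{H(Z^x)}\Theta=\mathbb E\,s(|A|/n)+O(1/n)+o(1). \tag{14}
$$

Here and below the errors are uniform in $x$, and the constants in $O(1/n)$ are absolute.

*Lower bound on $H_{pair}$.* Draw $A$ as before. Then draw $\tilde Y^j$ with $j=|A|$, make the coordinates outside $A$ blank, and attach tags to the nonblank coordinates. Part (i) of the Lemma applies, because every $B\subset A$ has $|B|\le j$.

This vector has the same two-coordinate marginals as $Z^x$. Indeed, given $A$, the untagged pairs have the same distribution in both, by Sec. 5.2.4. Given the untagged vector, the tags of a nonblank pair have distribution $\tau_{ab}^{e_{ab}}$ in both, and a single tag has distribution $\tau_a$. Conditioning on $A$, and using concavity of entropy with Eqs. (6), (7) and (10), we obtain

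$$
\frac{H_{pair}(Z^x)}\Theta\ge\mathbb E\,\sigma(|A|/n)-O(1/n)-o(1). \tag{15}
$$

*Upper bound on $H_{pair}$.* Let $Z'$ be any vector with the same two-coordinate marginals as $Z^x$, and let $A'$ be its set of nonblank coordinates. Almost surely, every pair in $A'$ has a label in $E$ and tags in the support of the corresponding $\tau_{ab}^{e_{ab}}$.

Suppose $|A'|\ge3$. By part (ii) of the Lemma, the labeling of $A'$ agrees with a good labeling except on at most one pair. Delete one index, choosing it from that pair if there is one. The Gram matrix of the remaining blocks has rank at most $n^2\sigma(|A'|/n)+2n$. It belongs to a finite set whose size does not depend on $L$ or $d$.

The columns of a real matrix $y$ lie in the column space of $yy^{\mathsf T}$, so Eq. (9) bounds the number of possibilities for the remaining blocks. The deleted block has at most $e^{n\Lambda+o(\Lambda)}$ values, and the tags have boundedly many. Given $A'$, the number of possible values of $Z'$ is thus at most

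$$
\exp\Big(\big[n^2\sigma(|A'|/n)+3n\big]\Lambda+o(\Lambda)\Big).
$$

This bound also holds trivially when $|A'|\le2$. Hence

$$
\frac{H(Z')}\Theta\le\mathbb E\,\sigma(|A'|/n)+\frac3n+o(1). \tag{16}
$$

Finally, $\mathbb E(|A|/n-x)^2\le1/(4n)$. The quantity $\mathbb E(|A'|/n-x)^2$ is determined by the two-coordinate marginals, so we may compute it under $Z^x$, where it is at most $1/(4n)+1/n$. By Chebyshev's inequality and uniform continuity, the expectations in Eqs. (14)–(16) converge to $s(x)$ or $\sigma(x)$ as $n\to\infty$, uniformly in $x$ and $Z'$. Taking $n$ large, and then $L$ and $d$ large, proves Eq. (5). ∎

### 5.3 From symbols to neurons

Take $Z$ from the Proposition, with $\eta$ small. For each $a$, and each nonblank value $z$ that $Z_a$ takes with positive probability, create a pool of $R_{a,z}\ge\Theta^2$ neurons. The pools with index $a$ form group $a$. When $Z_a=z$, one neuron chosen uniformly from pool $(a,z)$ fires, and the rest of the group is silent. These choices are independent across groups. When $Z_a$ is blank, the whole group is silent. The expected number of spikes is

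$$
M\delta\ge n-1 . \tag{17}
$$

Fix a subsample $\Omega$. Let $O_a$ be the identity of the sampled neuron that fires in group $a$, or blank if there is none. For any random vector, write

$$
I=H_{ind}-H,\qquad P=H_{ind}-H_{pair}.
$$

Distinct neurons in one group have $\langle r_ir_j\rangle=0$, so every distribution with the correct moments has at most one spike per group. Such distributions correspond exactly to vectors with the two-coordinate marginals of $O=(O_1,\dots,O_n)$. Thus $S_{true}(\Omega)=H(O)$ and $S_{pair}(\Omega)=H_{pair}(O)$.

If the sampled neurons in group $a$ have firing probabilities $p_i$, the sum of their entropies exceeds $H(O_a)$ by at most

$$
-\sum_i(1-p_i)\ln(1-p_i)\le\sum_ip_i\le1 .
$$

Consequently $S_{ind}(\Omega)-S_{true}(\Omega)$ and $S_{ind}(\Omega)-S_{pair}(\Omega)$ are within $n$ of $I(O)$ and $P(O)$, respectively.

Neither $I$ nor $P$ can increase when the coordinates are passed through independent channels. For $I$, this is the data processing inequality. For $P$, note that it is the minimum of $I$ over vectors with the given two-coordinate marginals, and apply the channels to a minimizer. In particular, for large $\Theta$, both entropy differences lie between $0$ and $H_{ind}(Z)+n\le2\Theta$ for every $\Omega$.

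Now let $\Omega$ be uniformly random of size $N=xM$, and let $x_{a,z}$ be the sampled fraction of pool $(a,z)$. Fix $\gamma>0$. Hoeffding's inequality for sampling without replacement [20] states that $|x_{a,z}-x|>\gamma$ has probability at most $2\exp(-2\gamma^2R_{a,z})$. So, except with probability

$$
2n\exp(\Theta-2\gamma^2\Theta^2), \tag{18}
$$

all the fractions $x_{a,z}$ lie between $x_-=\max(x-\gamma,0)$ and $x_+=\min(x+\gamma,1)$.

For such a subsample, $O$ can be generated from $Z^{x_+}$ coordinate by coordinate: keep the value $z$ with probability $x_{a,z}/x_+$, and then choose a sampled neuron uniformly from its pool. In the same way, $Z^{x_-}$ can be generated from $O$. Hence

$$
I(Z^{x_-})\le I(O)\le I(Z^{x_+}),\qquad P(Z^{x_-})\le P(O)\le P(Z^{x_+}).
$$

Choose $\gamma$ small, using the uniform continuity of $s$ and $\sigma$, and then $\Theta$ large. Equation (5) gives

$$
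\left|\frac{S_{ind}(\Omega)-S_{true}(\Omega)}\Theta-\big(x-s(x)\big)\right|\le3\eta,\qquad
\left|\frac{S_{ind}(\Omega)-S_{pair}(\Omega)}\Theta-\big(x-\sigma(x)\big)\right|\le3\eta . \tag{19}
$$

The probability (18) tends to zero as $\Theta\to\infty$. The averages over $\Omega$ therefore satisfy Eq. (19) with $4\eta$ in place of $3\eta$. These estimates are uniform in $N$ and in the pool sizes $R_{a,z}\ge\Theta^2$.

### 5.4 Proofs of Theorems 1 and 2 and of the Corollary

*Theorem 1.* Give every pool the size $R=\lceil\Theta^2\rceil$. Then

$$
S_{ind}(M)=H_{ind}(Z)+O(n\ln R),
$$

which is within $2\eta\Theta$ of $\Theta$ when $\Theta$ is large. Since $S_{ind}(N)=xS_{ind}(M)$, the averaged form of Eq. (19) gives Eq. (3) for small $\eta$. Every firing probability is at most $1/R$, and Eq. (17) gives $N_c\le M/(n-1)$. Taking $n$ and $\Theta$ large completes the proof. ∎

*Theorem 2.* By uniform approximation, we may assume that $f$ is a polynomial with $0<f<1$ on $[0,1]$. Choose an integer $k$ with $k-1>\max|f'|/(1-f)$. Then $(1-f(x))x^{k-1}$ is strictly increasing on $[0,1]$, so

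$$
s(x)=x-\frac{x^k}k,\qquad \sigma(x)=x-\big(1-f(x)\big)\frac{x^k}k
$$

is an admissible pair. It satisfies $(\sigma-s)/(x-s)=f$, and $x-s(x)\ge\varepsilon^k/k$ for $x\ge\varepsilon$. For small $\eta$, Eq. (19) therefore gives item 3, both for the averages and for all but a fraction $\varepsilon$ of the subsamples. Taking $n-1\ge\varepsilon^{-2}$ gives item 2.

Now keep $Z$ fixed. Let $1/\delta$ be any sufficiently large multiple of the common denominator of its probabilities, and set

$$
R_{a,z}=\Pr(Z_a=z)/\delta .
$$

Every neuron then fires with probability $\delta$. A joint moment vanishes if two of its neurons share a group. Otherwise, for neurons in pools $(a_1,z_1),\dots,(a_l,z_l)$, it equals

$$
\delta^l\,\frac{\Pr(Z_{a_1}=z_1,\dots,Z_{a_l}=z_l)}{\prod_i\Pr(Z_{a_i}=z_i)} .
$$

There are finitely many such ratios, and none depends on $\delta$. This proves item 1. ∎

*Positive probabilities.* Mix the population with its independent model, giving the latter weight $\theta>0$. Every pattern now has positive probability. The firing probabilities are unchanged, and so is the moment bound if we take $c\ge1$.

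For each $\Omega$, the true entropy is continuous in $\theta$. The pairwise entropy is at least its value at $\theta=0$, by concavity of entropy. Its upper limit as $\theta\to0$ is at most that value, by compactness. All the estimates therefore persist for small $\theta$, with arbitrarily small additional error.

*The Corollary.* By Eq. (2),

$$
S_{pair}(M)\le(M/N)\,S_{pair}(N)\le S_{ind}(M),\qquad S_{true}(M)\ge S_{true}(N)\ge0 .
$$

For $u\le v$, the ratio $(u-y)/(v-y)$ is increasing in $u$ and nonincreasing in $y<v$. This gives Eq. (4).

For the converse, keep $s$ and $\sigma$ on $[0,x]$ and redefine them on $[x,1]$. Let $s$ be constant there, and let $\sigma$ be linear with $\sigma(1)=s(x)+D(1-s(x))$. The assumption on $D$ says that $s(x)\le\sigma(1)\le\sigma(x)/x$. So the linear piece stays above $s$ and has nonnegative intercept, and the new pair is admissible. Its misfit at $1$ is $D$, and Theorem 1 applies. ∎

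### 5.5 Fixed firing probability

We prove Theorem 3. Take $f$ and $k$ as in the proof of Theorem 2, and put

$$
\phi(t)=t^{k-1},\qquad \psi(t)=(1-f(t))\,t^{k-1}.
$$

Both functions are strictly increasing, and $\psi\le\phi$. Fix a large integer $m$. For $g=1,\dots,m$, let $a_g=\phi^{-1}(g/m)$ and $b_g=\psi^{-1}(g/m)$, setting $b_g=2$ if $g/m>\psi(1)$. Then $0<a_g\le b_g$.

Let $M$ be a large multiple of $m$, and split the neurons into $m$ independent groups of equal size. Group $g$ has $\ell=\lceil M^{b_g}\rceil$ binary sources of mean $\delta$, any $q=\lceil M^{a_g}\rceil\ge2$ of which are independent. This requirement consists of at most $(\ell+1)^q$ linear equations on their distribution. A vertex of the feasible polytope has at most that many atoms, as in [14], so we can choose the sources to have joint entropy at most $q\ln(\ell+1)$. Each neuron of the group copies one source, and the neurons are spread over the sources as evenly as possible.

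Let $h$ be the entropy of one neuron. Consider a random subsample of size $N=M^t$, and let $U_g$ be the number of distinct sources of group $g$ that it contains. The pairwise entropy of this group is exactly $hU_g$. This is because the second moments force copies to agree, while distinct sources are pairwise independent.

We always have $U_g\le\ell$. On the other hand, the expected number of sampled pairs that share a source is at most $N^2/\ell$. Thus, for fixed $\gamma>0$ and $M\to\infty$, the average pairwise entropy of the group is

- $hN/m-o(N)$ if $t\le b_g-\gamma$;
- $o(N)$ if $t\ge b_g+\gamma$.

The true entropy of the group equals $hU_g$ when $N\le q$, and never exceeds $q\ln(\ell+1)$. Its average therefore obeys the same two estimates with $a_g$ in place of $b_g$.

Both entropies add over independent groups. For small $\gamma$, any $t\in[0,1]$ is within $\gamma$ of at most one $a_g$ and at most one $b_g$, and each group contributes at most $hN/m$ on average. Summing over the groups gives, uniformly in $t$,

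$$
\frac{S_{ind}(N)-S_{true}(N)}{hN}=\phi(t)+O(1/m)+o(1),\qquad
\frac{S_{ind}(N)-S_{pair}(N)}{hN}=\psi(t)+O(1/m)+o(1).
$$

For $t\ge\varepsilon$ we have $\phi(t)\ge\varepsilon^{k-1}$ and $1-\psi(t)/\phi(t)=f(t)$. Taking $m$ large, and then $M$ large, proves the theorem. ∎

## References

1. Schneidman E, Berry MJ, Segev R, Bialek W (2006) Weak pairwise correlations imply strongly correlated network states in a neural population. Nature 440:1007–1012.
2. Shlens J, Field GD, Gauthier JL, Grivich MI, Petrusca D, et al. (2006) The structure of multi-neuron firing patterns in primate retina. J Neurosci 26:8254–8266.
3. Roudi Y, Nirenberg S, Latham PE (2008) Pairwise maximum entropy models for studying large biological systems: when they can and when they can't work. arXiv:0811.0903.
4. Roudi Y, Aurell E, Hertz JA (2009) Statistical physics of pairwise probability models. arXiv:0905.1410.
5. Roudi Y, Tyrcha J, Hertz J (2009) The Ising model for neural data: model quality and approximate methods for extracting functional connectivity. arXiv:0902.2885.
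6. Tkačik G, Schneidman E, Berry MJ, Bialek W (2009) Spin glass models for a network of real neurons. arXiv:0912.5409.
7. Macke JH, Opper M, Bethge M (2011) Common input explains higher-order correlations and entropy in a simple model of neural population activity. Phys Rev Lett 106:208102.
8. Merchan L, Nemenman I (2015) On the sufficiency of pairwise interactions in maximum entropy models of biological networks. arXiv:1505.02831.
9. Han TS (1978) Nonnegative entropy measures of multivariate symmetric correlations. Inform Control 36:133–156.
10. Buzzi J, Zambotti L (2012) Approximate maximizers of intricacy functionals. Probab Theory Relat Fields 153:421–440.
11. Chen Q, Yeung RW (2016) Partition-symmetrical entropy functions. IEEE Trans Inform Theory 62:5385–5402.
12. Schneidman E, Still S, Berry MJ, Bialek W (2003) Network information and connected correlations. Phys Rev Lett 91:238701.
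13. Albanna BF, Hillar C, Sohl-Dickstein J, DeWeese MR (2017) Minimum and maximum entropy distributions for binary systems with known means and pairwise correlations. Entropy 19:427.
14. Koller D, Megiddo N (1994) Constructing small sample spaces satisfying given constraints. SIAM J Discrete Math 7:260–274.
15. Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. Proc Natl Acad Sci USA 32:331–332.
16. Ruzsa IZ, Szemerédi E (1978) Triple systems with no six points carrying three triangles. Colloq Math Soc János Bolyai 18:939–945.
17. Gowers WT, Janzer B (2021) Generalizations of the Ruzsa–Szemerédi and rainbow Turán problem for cliques. Combin Probab Comput 30:591–608.
18. Tseitin GS (1968) On the complexity of derivation in propositional calculus. In: Studies in Constructive Mathematics and Mathematical Logic, Part II.
19. Ishai Y, Kushilevitz E, Ostrovsky R, Sahai A (2007) Zero-knowledge from secure multiparty computation. In: Proc 39th ACM Symposium on Theory of Computing, pp. 21–30.
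20. Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Amer Statist Assoc 58:13–30.
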